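# Learning Quantum Circuits by Replacing Four Gates at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A function injection query runs an unknown quantum circuit on a basis state, with some gates replaced by chosen unitaries, and measures the output. The algorithm of Kun and Reyzin (2015) replaces nearly every gate in each query. We determine how many replacements are needed. For circuits of $k$ three-qubit gates on $n$ qubits, with any depth and unknown wiring, four per query suffice to learn to $\varepsilon$-behavioral equivalence with $O(k^4\varepsilon^{-2}\log(nk/\varepsilon))$ queries and unrestricted computation. With three, no number of queries suffices. Even predicting the unmodified circuit on every input then takes $2^{\Omega(k)}$ queries, for a family with $n=O(k)$ and known wiring. For $r$-qubit gates, with $r\ge2$ fixed and $\varepsilon$ small, the threshold for behavioral equivalence is $\max(r+1,2r-2)$.

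## 1. Introduction

Angluin et al. (2009b) introduced learning by injecting values into a circuit, and Angluin et al. (2009a) allowed functions to be injected. Kun and Reyzin (2015) carried both models to quantum circuits and gave an algorithm using polynomially many function injection queries (FIQs). Each of its queries overwrites all of the gates, or all but one. We ask how much of the circuit a learner can leave alone. We do not address value injection.

Classically, Angluin et al. (2008) learn some circuit classes while fixing a number of wires proportional to fan-in times depth. With black-box access, constant-depth quantum circuits are learnable (Huang et al., 2024), but worst-case learning of general circuits takes exponentially many queries (Zhao et al., 2023). We show that exponential hardness survives three arbitrary gate replacements per query and disappears with the fourth, at every depth.

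The obstacle to the upper bound is that unitary interventions do not determine a general quantum process (Milz et al., 2018). We use the fact that our process is pure once its input and output are fixed. Relatedly, White et al. (2021) observed that unitary data nearly determine some experimental processes of high purity, and Kimmel and Liu (2015) recover a single unitary by phase retrieval. The lower bound is a form of tamper resistance (Ishai et al., 2006) and draws on fault tolerance (Aharonov and Ben-Or, 2008). Its extra difficulty is that the learner initializes every ancilla and sees every measured qubit.

### Model

A *circuit* $C$ has $n$ qubits and $k$ gates, labeled $1,\dots,k$ and applied in an unknown order. Gate $j$ applies an $8\times8$ unitary $A_j$ to an ordered triple of distinct qubits. The learner knows only $n$ and $k$. In our constructions, smaller gates are padded with qubits used nowhere else. We write $e_x$ for basis vectors, $X,Z$ for Pauli matrices, and $H$ for the Hadamard gate.

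An *FIQ* specifies $x\in\{0,1\}^n$, a set $S$ of labels, and unitaries $B_S=(B_j:j\in S)$. Its *weight* is $|S|$. Let $U(B_S)$ be the unitary of the circuit with $B_j$ in place of $A_j$ for $j\in S$. The *measured* response is $y$ with probability $|\langle e_y,U(B_S)e_x\rangle|^2$. The *unmeasured* response is the exact vector $U(B_S)e_x$.

To *learn to $\varepsilon$-behavioral equivalence* is to output a circuit whose response distribution is within $\varepsilon$ of $C$'s in $l_1$ norm on every FIQ, of any weight. To *$\varepsilon$-predict* is the weaker task of outputting such an approximation for every FIQ of weight zero. Learners may be adaptive and randomized, must succeed with probability $2/3$, and have unlimited computation.

**Theorem 1** *Let $0<\varepsilon<1$, and consider measured FIQs.*

*(a) Every circuit can be learned to $\varepsilon$-behavioral equivalence with $O(k^4\varepsilon^{-2}\log(nk/\varepsilon))$ queries of weight at most four, asked in two rounds.*

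*(b) No number of queries of weight at most three learns all circuits to $\varepsilon$-behavioral equivalence.*

*(c) With weight at most three, $\varepsilon$-prediction requires $2^{\Omega(k)}$ queries for a family of circuits with $n\le3k$ whose triples and gate order are known.*

Part (c) is tight up to the constant in the exponent for fixed $\varepsilon$, since one can sample every input repeatedly. Our constants are very large, and we do not know whether (a) can be achieved in polynomial time.

| weight allowed | measured | unmeasured |
|---|---|---|
| $0$ or $1$ | impossible | impossible |
| $2$ or $3$ | impossible | poly |
| $4$ or more | poly | poly |

Table 1: Queries needed for behavioral equivalence (Theorem 1 and Proposition 10).

## 2. Results

We prove the upper bound first. We then build a fault-tolerance tool, use it for the lower bound, and finish with two variants of the model.

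### 2.1. Learning quantum circuits with FIQs of weight four

Regard a $d\times d$ matrix as a vector in $\mathbb C^d\otimes\mathbb C^d$, and write $T\cdot B=\sum_iT_iB_i$.

**Lemma 2** *For $d\ge3$ and $t\ge0$ there are a finite set $\mathcal B$ of $d\times d$ unitaries and a constant $c$ such that all $T,T'\in(\mathbb C^d\otimes\mathbb C^d)^{\otimes t}$ satisfy*
$$\|TT^*-T'T'^*\|_1\le c\,\mathbb E_B\big|\,|T\cdot B|^2-|T'\cdot B|^2\big|,$$
*where $B=B_1\otimes\dots\otimes B_t$ has independent uniform factors from $\mathcal B$.*

**Proof** Choose $\mathcal B$ so that the projectors onto its elements, viewed as vectors, span the projectors onto all unitaries. Both sides are continuous and homogeneous functions of $\Gamma=TT^*-T'T'^*$. Such matrices $\Gamma$ form a closed cone, namely the Hermitian matrices with at most one eigenvalue of each sign. By compactness, it suffices to show that $\Gamma=0$ when the right side vanishes. In that case $|T\cdot B|=|T'\cdot B|$ for all products $B$ of unitaries. The case $t=0$ is trivial.

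Let $t=1$. The span of the projectors onto unitaries contains $P\otimes P'$ for all traceless Hermitian $P,P'$ (see Milz et al., 2018, Section III.B.1). Since $\Gamma$ is orthogonal to this span, $\Gamma=a\otimes I+I\otimes b$ with $a,b$ Hermitian. Its eigenvalues form a $d\times d$ array $(\alpha_i+\beta_j)$ with at most two nonzero entries. As $d\ge3$, some row and some column vanish. So all $\alpha_i$ are equal, all $\beta_j$ are equal, and $\Gamma=0$.

Let $t>1$. Products of unitaries span the space, so we may assume $T\ne0$. Then the real-analytic function $T\cdot B$ is nonzero almost everywhere on $U(d)^t$. By the case $t=1$, changing one factor preserves the ratio $(T'\cdot B)/(T\cdot B)$ wherever it is defined. Two independent Haar-random points are joined by $t$ such changes through Haar-distributed points. Hence the ratio is almost everywhere a constant $\lambda$ of modulus one, and $T'=\lambda T$. ■

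For a set $S$ of gates, let $p_C^S$ be the law of $(x,B_S,y)$ when $x$ is uniform, $B_S$ is uniform in $\mathcal B^S$, and $y$ is the response. One query of weight $|S|$ samples it.

Each gate has three input *ports* and three output *ports*. Consider the following thought experiment, which prepares the Choi state of a quantum comb (Chiribella et al., 2009). Choose $x$ uniformly and run $C$ on $e_x$. In place of each gate of $S$, store the three incoming qubits in registers named after its input ports. Send onward halves of three fresh Bell pairs, and store the other halves in registers named after its output ports. Finally measure $y$. Let $\rho_C^S$ be the joint state of $x$, $y$ and the port registers.

Define $T_{xy}$ by $T_{xy}\cdot\bigotimes_{j\in S}B_j=\langle e_y,U(B_S)e_x\rangle$. The $(x,y)$ block of $\rho_C^S$ is $2^{-n}8^{-|S|}T_{xy}T_{xy}^*$. Summing Lemma 2 over the blocks gives an absolute constant $c$ with
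$$\|\rho_C^S-\rho_{C'}^S\|_1\le c\,\|p_C^S-p_{C'}^S\|_1\qquad(|S|\le4).\tag{1}$$

The *wiring* of a circuit gives the source of each input port, which is an output port or a circuit input. It determines each gate's triple and the order of the gates on each qubit. With the matrices, it therefore determines every response.

**Lemma 3** *If $C$ and $C'$ have different wirings, then $\|\rho_C^S-\rho_{C'}^S\|_1\ge1$ for some $S$ with $|S|\le3$.*

**Proof** Some input port $\alpha$ has source $\beta$ in $C$ and source $\gamma\ne\beta$ in $C'$. Let $S$ consist of the gates owning those of $\alpha,\beta,\gamma$ that are ports. We give a test whose acceptance probabilities differ by at least $1/2$.

Suppose $\beta$ is a port, and test whether registers $\alpha,\beta$ hold a Bell pair. In $C$ they do. In $C'$, register $\alpha$ either forms a Bell pair with $\gamma$ or holds a bit of $x$. Either way it is unentangled with $\beta$, so the test accepts with probability at most $1/2$. The case where $\gamma$ is a port is symmetric.

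If both sources are circuit inputs, measure $\alpha$ and compare it with $x_\beta$. They agree with probability $1$ in $C$ and $1/2$ in $C'$. ■

Call a port *outer* if it is attached directly to a circuit input or output, and *inner* otherwise. Let $\hat A_j$ be the channel that applies $A_j$ with its outer ports dephased in the computational basis. Let $J_j$ be its normalized Choi state, which has one qubit for each port.

Inputs are basis states and outputs are measured, so substituting $\hat A_j$ for $A_j$ changes no measured response. If $C,C'$ have the same wiring, a hybrid argument bounds the $l_1$ distance of their responses to any FIQ by
$$\sum_j\|\hat A_j-\hat A'_j\|_\diamond\le8\sum_j\|J_j-J'_j\|_1.\tag{2}$$

**Lemma 4** *Let $C,C'$ have the same wiring. For each gate $j$ there are at most three sets $S$ of size at most four, depending only on the wiring, such that $\|J_j-J_j'\|_1=O(\delta)$ whenever $\|\rho_C^S-\rho_{C'}^S\|_1\le\delta$ for these sets.*

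**Proof** Let $\Omega$ be a set of ports of gate $j$, and let $S$ consist of the gates at the other ends of its inner ports. For each port in $\Omega$, keep the register of $\rho^S_C$ at the other end, which for an outer port is a bit of $x$ or $y$. Discard all other registers. We claim that the result is the marginal of $J_j$ on $\Omega$.

Each kept register on the input side is paired with a qubit that waits, untouched, for gate $j$. The pair is a Bell pair, dephased if the port is outer. Until gate $j$, the remaining circuit qubits are maximally mixed and independent of these pairs. This holds initially, and it is preserved by unitary gates and by the operations at gates of $S$. After $A_j$ acts, each output in $\Omega$ is stored or measured with no intervening gate. This proves the claim.

If gate $j$ has at most four inner ports, take $\Omega$ to be all six ports.

Otherwise it has at most one outer port. Suppose first that all output ports are inner. For $i=1,2,3$, let $\Omega$ consist of input port $i$ and the three output ports. Let $P$ be a Pauli matrix on input $i$, restricted to $Z$ if that port is outer. Multiplying the marginal by $P^{\mathsf T}$ on the input and tracing out the input gives $A_jPA_j^*/8$. Hence
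$$\|A_jPA_j^*-A_j'PA_j'^*\|\le8\delta$$
in operator norm. Conjugation is multiplicative, so the bound $24\delta$ holds for products of these Pauli matrices on different inputs. Dephasing annihilates every other three-qubit Pauli matrix. Thus $\hat A_j$ and $\hat A'_j$ agree to $O(\delta)$ on the Pauli basis.

If instead an output port is outer, apply the same argument to $A_j^{\mathsf T}$. Transposition exchanges the input and output halves of the Choi state. ■

**Proof of Theorem 1(a)** We use the minimum distance estimate of Yatracos (1985). Fix $\delta$ and a family $\mathcal S$ of sets of at most four gates. Form a list of candidates from all wirings and all choices of matrices in a $\delta/(2k)$-net of $U(8)$. Its size $N$ satisfies $\log N=O(k\log(nk/\delta))$, and some candidate $C^\circ$ is within $\delta$ of $C$ on every FIQ.

For each $S\in\mathcal S$, draw $O(\delta^{-2}\log(N|\mathcal S|))$ samples from $p_C^S$. By Hoeffding's inequality, with probability at least $5/6$ the empirical frequencies of all events $\{p_{C'}^S>p_{C''}^S\}$, for candidates $C',C''$, are accurate to $\delta$. Choose a candidate $C'$ whose probabilities for all these events are within $2\delta$ of the frequencies. One exists, namely $C^\circ$. Comparing $C'$ with $C^\circ$ on their own event gives $\|p_{C'}^S-p_{C^\circ}^S\|_1\le8\delta$. So $\|p_{C'}^S-p_C^S\|_1\le9\delta$ for every $S\in\mathcal S$.

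In the first round, take all sets of size at most three and a constant $\delta<1/(9c)$. By (1) and Lemma 3, the estimate has the correct wiring. This costs $O(k^4\log(nk))$ queries.

In the second round, keep only candidates with that wiring. Take the at most $3k$ sets of Lemma 4, and let $\delta$ be a small constant times $\varepsilon/k$. By (1), Lemma 4 and (2), the estimate is within $\varepsilon$ of $C$ on every FIQ. This costs $O(k^4\varepsilon^{-2}\log(nk/\varepsilon))$ queries. ■

### 2.2. Three faults can be confined to three data qubits

In this subsection only, circuits have *data* qubits and *ancillas*, and the ancillas start in $e_0$. Padding qubits count as ancillas. A *location* is a gate or the start of an ancilla. A *fault* replaces the gate by an arbitrary matrix, or applies an arbitrary matrix to the ancilla.

A circuit $R$ *shields* a unitary $Q$ on the data if each location can be *charged* to at most one data qubit so that the following holds. Under any set of at most three faults, $R$ acts as
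$$\psi\ \mapsto\ \sum_\alpha (E_\alpha QE'_\alpha\psi)\otimes g_\alpha.\tag{3}$$
Here $E_\alpha,E'_\alpha$ act only on the set $F$ of data qubits charged with faults, and the $g_\alpha$ are ancilla vectors independent of $\psi$. In particular, without faults $R$ applies $Q$.

A *phase gate* is a map $D_f:e_b\mapsto(-1)^{f(b)}e_b$ for a Boolean function $f$.

**Lemma 5** *Every phase gate is shielded by some circuit of three-qubit gates.*

**Proof** For fixed $F$ the maps (3) form a linear space. So we may assume that each fault is a matrix unit, which sends each basis state to a basis state or to zero.

*Broadcast.* A *voter* is a reversible classical circuit that copies a word onto its own ancillas with CNOTs, then computes the majority of the copy into its own output ancilla. To *broadcast* a bit, use four successive rounds of seven voters. The first round reads the bit, and each later round reads the seven outputs of the round before. Further voters, called *readers*, read the outputs of round four.

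Some round has no fault, so its seven outputs have a common value. A fault corrupts at most one bit of any one word. By induction, all later faultless voters output that value. In particular, all faultless readers agree.

*Construction.* For each data qubit $q$, apply $H$ to six ancillas and add them to $q$. This gives seven *shares* whose parity is the data bit. Broadcast each share.

Write $f$ as a multilinear polynomial over $\mathbb F_2$, substitute the sums of shares, and expand. Each monomial contains at most one share of each data qubit. Give each monomial its own reader for each of its shares, and its own subcircuit that applies the sign of the monomial to those readers' outputs.

The *block* of $q$ consists of its shares and their broadcasts, including readers. Without faults, the block is encoded by
$$Ve_b=\frac18\sum_{u_1\oplus\dots\oplus u_7=b}\ \bigotimes_{i=1}^7e_{\gamma_i(u_i)},$$
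where the strings $\gamma_i(0),\gamma_i(1)$ differ in at least seven places. This is a version of the code of Shor (1995). If $E$ acts on at most six qubits, then $V^*EV$ is scalar: terms with different share vectors vanish, and the others depend on at most six shares, which are uniform for either $b$.

By Knill and Laflamme (1997), this condition gives a unitary on the block sending $EV\psi$ to $\psi\otimes g_E$, with $g_E$ independent of $\psi$, for every $E$ on at most three qubits. End the circuit with this decoder on each block. Like any unitary, it is exactly a product of two-qubit gates (Barenco et al., 1995). Charge the locations in the encoder and decoder of $q$ to $q$, and leave the monomial subcircuits uncharged.

*Analysis.* Call a monomial *spoiled* if its subcircuit or one of its readers has a fault. At most three are spoiled. Fix a basis state $v'$ of the data in $F$, and expand the encoded blocks of $F$ in the computational basis. In each term, the readers of unspoiled monomials agree on a value for each share. Let $v\in\{0,1\}^F$ list the parities of these values.

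On this term, the unspoiled monomials apply the encoded $D_{f(v,\cdot)}$ to the other blocks, times the signs that the spoiled monomials should have applied. Those signs and the spoiled subcircuits touch at most three qubits in each block outside $F$. Expand their combined action into tensor products. The decoders outside $F$ are faultless, so they leave $D_{f(v,\cdot)}$ applied to the data outside $F$, tensored with a vector independent of that data. Finally, expand that vector over basis states $v''$ of the data in $F$. Since
$$e_{v''}e_{v'}^*\otimes D_{f(v,\cdot)}=(e_{v''}e_v^*)\,D_f\,(e_ve_{v'}^*),$$
the whole map has the form (3). ■

**Lemma 6** *If $Q$ is a product of $M$ Hadamards and phase gates of arity at most three on $\nu$ qubits, then $Q$ is shielded by a circuit of size $O(M+\nu)$.*

**Proof** We use the quantum code obtained from the perfect $[23,12,7]$ Golay code (Calderbank and Shor, 1996; Steane, 1996). It encodes $e_b$ as the uniform superposition of codewords of weight parity $b$, and $H^{\otimes23}$ acts as the encoded $H$. Let $\operatorname{dec}(u)$ be the weight parity of the codeword nearest to $u$. We implement an encoded phase gate by composing its function with $\operatorname{dec}$ on each encoded argument.

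Give each data qubit a block of 23 ancillas, and proceed as follows.

1. Prepare the encoded $e_0$ in each block. Writing the even subcode as $\{(u,Gu):u\in\mathbb F_2^{11}\}$, apply $H$ everywhere, then the phase $(-1)^{v\cdot Gu}$ to $e_{(u,v)}$, then $H$ to the last twelve qubits.
2. Swap each data qubit with its encoded qubit, using Hadamards and controlled-$Z$ gates.
3. Apply the encoded gates of $Q$.
4. Swap again.

Every phase gate here has arity at most 69. Replace each by its shield from Lemma 5, with fresh ancillas. The total size is $O(M+\nu)$.

Each location now *hits* at most one data or block qubit. Inside a shield, this is the qubit to which Lemma 5 charges it. For a Hadamard or the start of a block qubit, it is the qubit concerned. Charge a location to $q$ if it hits the data qubit $q$. By Lemma 5, the faulty circuit is a sum of terms, each consisting of steps 1–4 with single-qubit operators inserted where qubits are hit, tensored with a fixed vector on the remaining ancillas.

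At most three block qubits are hit, and the operators on them can be postponed to the end. An operator preceding the phase gate in step 1 only changes a single-qubit state. It is therefore equivalent to a diagonal operator applied to $He_0$, and it commutes with that gate. Hadamards preserve the support of an operator. An operator on at most three block qubits does not change $\operatorname{dec}$ on any codeword, so on encoded states it commutes with all later phase gates. At the end these operators act only on ancillas.

What remains is the ideal encoded circuit, with arbitrary operators on each $q\in F$ and its encoded qubit during steps 2 and 4. For each such $q$, expand in the computational basis the state of $q$ after step 2 and the state of its encoded qubit after step 4. This gives (3). ■

### 2.3. Quantum circuits can hide a secret from FIQs of weight three

For a bit $s$, define the gate
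$$K_s:\ e_{a,b,c}\mapsto(-1)^{sa}\,e_{a,\,a\oplus b,\,a\oplus c}.$$

**Proof of Theorem 1(b)** Surround $K_s$ by four identity gates: one on $a$ before it, and one on each of $a,b,c$ after it. A query that replaces $K_s$ reveals nothing about $s$. Any other query of weight at most three leaves one of the identity gates intact. Depending on which, the value of $a$ entering $K_s$ equals $x_a$, $y_a$, $x_b\oplus y_b$ or $x_c\oplus y_c$ on every computation path from $x$ to $y$. So $s$ affects only the sign of each amplitude, and the response is independent of $s$.

If all four identity gates are replaced by Hadamards and $x=0$, then $y_a\oplus y_b\oplus y_c=s$. No hypothesis is within $\varepsilon<1$ of both circuits. ■

For part (c), we make $m$ such signs into a key that the unmodified circuit recognizes. The recognizer is shielded, but the learner could defeat the shield by initializing its ancillas badly. We therefore connect the signs to the recognizer through four switches, each of which checks those ancillas.

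*Ladders.* For qubits $z_1,\dots,z_N$ and $v_1,\dots,v_N$, let $L_1$ add $\neg z_1$ to $v_1$. Let $L_i$ add $(\neg z_i)v_{i-1}$ to $v_i$, run $L_{i-1}$, and add $(\neg z_i)v_{i-1}$ to $v_i$ again (compare Barenco et al., 1995). By induction, $L_N$ adds the indicator $[z_1=\dots=z_i=0]$ to each $v_i$, whatever the initial value of $v$. It has $2N-1$ gates. Each touches exactly one qubit of $z$, and only as a control.

*The recognizer.* Let $m\ge4$. Take $m$-qubit registers $w^1,\dots,w^4$, a qubit $o$, and $m-1$ work qubits. Let $X_j$ flip all four qubits $w^1_j,\dots,w^4_j$, and put
$$\Pi=\prod_{j=1}^m\frac{I+X_j}2,\qquad Q=I+\Pi\,(X_o-I).$$
To implement $Q$, apply Hadamards to the four registers and add the first three to $w^4$. Add $[w^4=0]$ to $o$ using $L_m$, and restore the work qubits using $L_{m-1}$. Then undo the additions and Hadamards on the four registers. Each classical gate used is a phase gate of arity at most three conjugated by $H$ on its target. So Lemma 6 gives a shield $R$ for $Q$ of size $O(m)$. Let $z$ be the register of all its ancillas.

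*The switches.* For $l=1,\dots,4$, switch $l$ has a target register $u$, its own flag qubit $d_l$, and its own ladder workspace. It has three steps.

1. Add $d_lw^l_j$ to $u_j$ for every $j$.
2. Add $[z=0]$ to $d_l$ with a ladder.
3. Add $d_lw^l_j$ to $u_j$ for every $j$ again.

We call step 2 the *check* and the other gates the *couplings*. If the couplings are intact, the switch adds $\theta_lw^l$ to $u$, where $\theta_l$ is the XOR of the initial and final values of $d_l$. This holds on every computation path, even if gates of the check are replaced.

*The circuit.* For $s\in\{0,1\}^m$, the circuit $C_s$ has three more $m$-qubit registers $a,b,c$. It applies, in order:

1. Hadamards to $w^1,\dots,w^4$;
2. switch 1 with target $a$;
3. $K_{s_j}$ to $(a_j,b_j,c_j)$ for every $j$;
4. switches 2, 3, 4 with targets $a,b,c$ respectively;
5. the circuit $R$.

It has $k=\Theta(m)$ gates and $n\le3k$ qubits. Its triples, order and labels do not depend on $s$.

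**Lemma 7** *On the input with $w^1=\kappa$ and all other bits zero, $C_s$ outputs $o=[\kappa=s]$ with certainty.*

**Proof** All four checks succeed. Up to normalization and qubits in fixed basis states, the state before $R$ is
$$\sum_{w}(-1)^{(\kappa\oplus s)\cdot w^1}\,e_w\otimes e_{w^1\oplus w^2}\otimes e_{w^1\oplus w^3}\otimes e_{w^1\oplus w^4}.$$
This is an eigenvector of $X_j$ with eigenvalue $(-1)^{\kappa_j\oplus s_j}$. Since $z=0$, the circuit $R$ applies $Q$. ■

**Lemma 8** *Fix a measured FIQ of weight at most three, and let $p_s$ be its response distribution on $C_s$. There is a distribution $p_*$, depending only on the query, with $\mathbb E_s\|p_s-p_*\|_1\le2^{(7-m)/2}$ for uniform $s$.*

**Proof** Let $x$ be the input, $\varphi_s$ the state just before $R$, and $\tilde R$ the circuit $R$ with the query's replacements. Declare a location of $R$ faulty if it is a replaced gate, or the start of an ancilla touched by a replaced check gate. At most three locations are faulty. Let $F$ be the set of data qubits to which they are charged.

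Choose $i,h\in\{1,2,3,4\}$, possibly equal, and define good indices as follows.

- Switch $i$ contains no replaced gate.
- Switch $h$ has no replaced coupling, and $F$ contains no qubit of $w^h$.
- An index $j$ is *good* if $K_{s_j}$ is not replaced and $F$ contains none of $w^1_j,\dots,w^4_j$.

Each replaced gate rules out at most one $i$, one $h$ and one $j$. So $i$ and $h$ exist, and at least $m-3$ indices are good.

*Where the secret enters.* Let $l\in\{i,h\}$. The couplings of switch $l$ are intact, so $w^l$ does not change between the initial Hadamards and $R$. On every computation path, the value of $a_j$ entering an unreplaced $K_{s_j}$ is therefore $\lambda_j^l\oplus\theta_lw_j^l$, where
$$\lambda^1_j=x_{a_j},\qquad\lambda^2_j=a_j,\qquad\lambda^3_j=x_{b_j}\oplus b_j,\qquad\lambda^4_j=x_{c_j}\oplus c_j.$$
Here register names denote values just before $R$. Consequently
$$\varphi_s=Z_s^l\varphi_0,\qquad Z^l_s=\operatorname{diag}\Big((-1)^{\sum_js_j(\lambda_j^l\oplus\theta_lw_j^l)}\Big),\tag{4}$$
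with the sum over those $j$ for which $K_{s_j}$ is not replaced.

Write $\varphi_s=\varphi_s^{\rm on}+\varphi_s^{\rm off}$, where the first part has $\theta_i=\theta_h=1$. The circuit $\tilde R$ does not touch $a,b,c$ or the flags. In particular, different flag values never interfere.

*A switch is off.* Fix flag values with $\theta_l=0$ for some $l\in\{i,h\}$. On this component, $Z_s^l$ acts only on $a,b,c$, so it commutes with $\tilde R$. Hence the moduli of the entries of $\tilde R\varphi_s^{\rm off}$ do not depend on $s$.

*Both switches are on.* Since switch $i$ is intact, $\theta_i=1$ implies that $z=0$ during its check. From then until $R$, only replaced check gates can change $z$. So $\varphi_s^{\rm on}$ lies in the subspace $\mathcal K$ where $z$ vanishes except on ancillas whose starts we declared faulty. Applying (3) to each basis state of those ancillas gives
$$\tilde R=\sum_\alpha E_\alpha QE'_\alpha\otimes G_\alpha\quad\text{on }\mathcal K,$$
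where $E_\alpha,E'_\alpha$ act on $F$ and $G_\alpha$ acts on $z$. Let $R_0$ be the same sum with $Q$ replaced by $I$.

Put $\Pi'=\prod_{j\text{ good}}(I+X_j)/2$. This projector commutes with every $E'_\alpha$, and $Q(I-\Pi')=I-\Pi'$. So on $\mathcal K$,
$$\tilde R(I-\Pi')=R_0(I-\Pi').\tag{5}$$
The map $R_0$ acts as the identity on the qubits $w^l_j$ with $j$ good. By (5), it preserves norms when those qubits are put in a fixed state annihilated by $\Pi'$. It is therefore an isometry on all of $\mathcal K$. It also acts as the identity on $w^h$, $a,b,c$ and the flags, so it commutes with $Z^h_s$.

It follows that $\Phi_s=\tilde R\varphi_s^{\rm off}+R_0\varphi_s^{\rm on}$ is a unit vector whose measurement distribution $p_*$ does not depend on $s$. By (5),
$$\|p_s-p_*\|_1\le2\|\tilde R\varphi_s-\Phi_s\|\le4\|\Pi'\varphi_s^{\rm on}\|.$$
Where $\theta_h=1$, conjugation by $Z_s^h$ sends $X_j$ to $(-1)^{s_j}X_j$ for each good $j$. So (4) gives
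$$\mathbb E_s\|\Pi'\varphi_s^{\rm on}\|^2=\mathbb E_s\Big\langle\varphi_0^{\rm on},\prod_{j\text{ good}}\frac{I+(-1)^{s_j}X_j}{2}\,\varphi_0^{\rm on}\Big\rangle\le2^{3-m}.$$
The Cauchy–Schwarz inequality completes the proof. ■

**Proof of Theorem 1(c)** Let $s$ be uniform, and suppose a learner makes at most $\tau$ queries. Compare its run on $C_s$ with a reference run that answers each query from its distribution $p_*$. The reference run is independent of $s$. Couple the two runs optimally, one query at a time. By Lemma 8 they diverge with probability at most $\tau2^{(5-m)/2}$.

By Lemma 7, an output is an $\varepsilon$-prediction for at most one $s$. Hence $2/3\le2^{-m}+\tau2^{(5-m)/2}$, and $\tau=\Omega(2^{m/2})=2^{\Omega(k)}$. ■

### 2.4. Other gate sizes and unmeasured FIQs

**Proposition 9** *Fix $r\ge2$ and consider circuits of $r$-qubit gates. The bound of Theorem 1(a) holds for measured FIQs of weight at most $\max(r+1,2r-2)$. With any smaller weight and $\varepsilon<2^{2-r}$, no number of measured FIQs learns all such circuits to $\varepsilon$-behavioral equivalence.*

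**Proof** Lemma 2 applies with $d=2^r$, and Lemma 3 is unchanged. In Lemma 4, a gate with both an outer input and an outer output has at most $2r-2$ inner ports, so we take $\Omega$ to be all its ports. For any other gate, all outputs or all inputs are inner, and the Pauli argument uses $r$ sets of size at most $r+1$. The algorithm is otherwise the same.

For the lower bound, first give $K_s$ one control and $r-1$ targets, and surround it by $r+1$ identity gates. The proof of Theorem 1(b) rules out weight $r$.

Next consider the gate on $(a,u)\in\{0,1\}\times\{0,1\}^{r-1}$ that flips $a$ unless all bits of $u$ are equal, and has sign $(-1)^s$ on the input $(0,1^{r-1})$. Put an identity gate before and after it on each qubit of $u$. The sign occurs only when $x_a=y_a=0$, and then all bits of $u$ at the gate are equal. One intact identity gate fixes their common value in terms of $x$ or $y$. So queries of weight at most $2r-3$ reveal nothing about $s$.

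With all $2r-2$ identity gates replaced by Hadamards and $x=0$, we get $y_a=0$ with probability $2^{2-r}$, and in that event $y_u$ has parity $s$. The two response distributions are at distance $2^{3-r}>2\varepsilon$. ■

**Proposition 10** *Circuits of three-qubit gates can be learned to $0$-behavioral equivalence with $O(k^7\log(nk))$ unmeasured FIQs of weight at most two. Weight one does not suffice.*

**Proof** Weight one cannot order two identity gates on the same triple, while injecting two noncommuting permutations distinguishes the orders.

For weight two, draw $O(k^5\log(nk))$ uniform inputs $x$. For each, inject all choices of three-qubit Pauli matrices into all sets of at most two gates. By linearity this gives $U(B_S)e_x$ whenever $|S|\le2$. Output any consistent circuit $C'$. Write $U,U'$ for the unmodified unitaries.

First we show that the matrices are correct. Consistency gives $U(A_j')e_x=U'e_x=Ue_x$. So $A'_j-A_j$ annihilates the support of the reduced state entering gate $j$ of $C$ on input $x$. These states average to $I/8$, so their support leaves any given proper subspace with probability at least $1/8$. With probability at least $5/6$, the sampled supports span $\mathbb C^8$ for every $j$, and then $A_j'=A_j$.

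There remain at most $n^{3k}k!$ candidates. Fix one with the wrong wiring, and let $p$ be the fraction of inputs on which some query of weight at most two separates it from $C$. In normalized Frobenius norm, $\|U(B_S)-U'(B_S)\|\le2\sqrt p$ for $|S|\le2$.

Fix $B_1,\dots,B_k$, put $Y_j=U^*U(B_j)$, and define $Y_j'$ likewise. Telescoping gives $U(B_S)=U\prod_{j\in S}Y_j$, with later gates on the left. If $j$ precedes $l$ in $C$ and follows it in $C'$, then $Y_lY_j$, $Y'_jY'_l$ and $Y_jY_l$ are within $O(\sqrt p)$ of each other. Reordering by at most $k^2$ such exchanges shows that $\|U(B_S)-U'(B_S)\|=O(k^2\sqrt p)$ for every $S$.

But some query has distance at least $\sqrt2$. If a port lies on different qubits in the two circuits, inject $Z$ there and the identity elsewhere. Otherwise two gates on a common qubit appear in opposite orders, and we inject $X$ and $Z$ on that qubit and the identity elsewhere. So $p=\Omega(k^{-4})$. By a union bound, the sample eliminates every wrong wiring with probability at least $5/6$. ■
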